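# Minimax Fixed Rank Matrix Approximation with Uncertain Weights

Claude

*Autonomous unpublished manuscript*

## Summary

We approximate a matrix by one of lower rank when the row-weights and column-weights, possibly singular, are only known to lie in a compact convex set. The worst-case loss is compared with that of rank ρ approximations chosen after the weights are revealed. One matrix of rank ρ is within a factor $e(\rho+1)$ in all orthogonally invariant norms at once, and no norm admits a factor below $\rho+1$. In the Schatten $p$-norm the best possible factor, up to absolute constants, is $\rho/\min(s,\rho)^{1/p}$ if rank $\rho+s-1$ is allowed, and $\rho^{1-1/p}$ for the expected loss of a random matrix of rank ρ. In the trace norm these factors are exactly $(\rho+s)/s$ and 1. An application gives a sharp rate for approximation by sums of Kronecker products.

## Keywords

matrix approximation, singular value, uncertain weights, minimax theorem, orthogonally invariant norm

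## 1: Introduction

Let $X$ be a real $n\times m$ matrix, and let $A$ and $B$ be matrices of row-weights and column-weights. Building on Eckart and Young (1936), Mirsky (1960) and Rao (1980), De Leeuw (1984) minimized $\|A(X-Y)B'\|$ over the matrices $Y$ of rank at most ρ, for arbitrary weights and any orthogonally invariant norm. His solution truncates the singular value decomposition of $AXB'$, and so it does not require a choice of norm.

It does require a choice of weights, and these are seldom known. In the models of Keller and Wansbeek (1983) they come from an error covariance matrix. In correspondence analysis they come from the marginals of a population. We ask how much is lost if $Y$ has to be chosen before the weights are known.

A *weight* is a pair $w=(H,G)$ of positive semidefinite matrices of orders $n$ and $m$. We write $Z[w]=H^{1/2}ZG^{1/2}$. If $H=A'A$ and $G=B'B$, this matrix has the same nonzero singular values as $AZB'$. Throughout, $\mathcal W$ is a nonempty compact convex set of weights, in which $H$ and $G$ may be coupled. Define

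$$L_\rho=\max_{w\in\mathcal W}\ \min_{\operatorname{rank}Y\le\rho}\|(X-Y)[w]\|,\qquad U_r=\inf_{\operatorname{rank}Y\le r}\ \max_{w\in\mathcal W}\|(X-Y)[w]\|. \tag{1}$$

Also let $M_r$ be the infimum of $\max_w \mathrm E\,\|(X-Y)[w]\|$ over random matrices $Y$ with finitely many values, all of rank at most $r$. Then $L_\rho\le M_\rho\le U_\rho$.

For $r\ge\rho\ge1$, let $\Gamma(\rho,r)$ and $\Gamma^*(\rho,r)$ be the smallest constants such that

$$U_r\le\Gamma(\rho,r)L_\rho,\qquad M_r\le\Gamma^*(\rho,r)L_\rho$$

for all $n$, $m$, $X$ and $\mathcal W$. Without convexity no such constants exist. For the $nm$ weights that select a single element of the matrix, $L_1=0$ whatever $X$ is.

The worst-case loss includes two criteria that De Leeuw mentions as lying outside his class. Diagonal $H$ and $G$ of unit trace, with the least squares norm, give the largest absolute residual, as in Bargmann and Baker (1977). Next, give $\mathbb R^n$ and $\mathbb R^m$ arbitrary norms, and require $y'Hy\le|y|^2$ and $\xi'G\xi\le|\xi|_*^2$ for all $y$ and ξ, where $|\cdot|_*$ is the dual norm on $\mathbb R^m$. With the spectral norm this gives the induced norms of Gastinel (1962).

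The closest earlier result concerns the second example. There $U_\rho$ is an approximation number and $L_\rho$ is a Hilbert number. Ullrich (2026) proved that $U_\rho\le e(\rho+1)L_\rho$ in this case, also in infinite dimensions. This settled the order of growth in a problem going back to Mityagin and Henkin (1963). Our Theorem 1 extends his inequality, for matrices, to all orthogonally invariant norms and all $\mathcal W$. The later theorems show that in other norms much of the factor $\rho+1$, and sometimes all of it, can be removed.

A second line of work is fair or worst-case principal component analysis (Samadi et al., 2018; Tantipongpipat et al., 2019; Fries et al., 2026). There the weights vary on one side only and the norm is least squares, so that the squared loss is linear in the weights. This linearity is not available for (1).

We use the following conventions. Singular values $\sigma_1\ge\sigma_2\ge\cdots$ are continued by zeros, and $\Delta_k(Z)=\sigma_1(Z)\cdots\sigma_k(Z)$, with $\Delta_0=1$. A norm is given by $\|Z\|=\phi(\sigma_1,\sigma_2,\dots)$, where φ is a symmetric gauge function on finitely supported sequences and $\phi(1,0,\dots)=1$. It thus applies to matrices of every size. We write $\|\cdot\|_p$ for the Schatten norms, so $p=1$ is the trace norm and $p=\infty$ is the spectral norm. Weights are ordered by the semidefinite order in both components. Four standard facts are needed (see Bhatia, 1997).

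a: $Z[cw]=cZ[w]$ for $c\ge0$, and $\sigma_i(Z[w])\le\sigma_i(Z[\tilde w])$ if $w\preceq\tilde w$.

b: $\|Z[w_1]\oplus\cdots\oplus Z[w_k]\|\le\|Z[w_1+\cdots+w_k]\|$. Indeed, adding weights amounts to stacking the matrices $A$ and $B$, and deleting off-diagonal blocks does not increase the norm.

c: For non-increasing non-negative sequences, $\phi(x)\le\phi(y)$ if every partial sum of $x$ is at most that of $y$. The same conclusion holds with partial products instead of partial sums.

d: $\|Z\|_\infty\le\|Z\|\le\|Z\|_1$, and $(\sigma_1(Z)+\cdots+\sigma_s(Z))\,\|I_s\|\le s\|Z\|$.

By De Leeuw's Theorem 1, the inner minimum in $L_\rho$ equals $\phi(\sigma_{\rho+1}(X[w]),\sigma_{\rho+2}(X[w]),\dots)$.

Section 2 constructs an approximation that does not depend on the norm. Section 3 contains the main inequality. Section 4 gives the exact constants for the trace norm, and Section 5 shows that randomization can replace additional dimensions. Section 6 supplies the lower bounds, and determines Γ and $\Gamma^*(\rho,\rho)$ for all Schatten norms up to absolute constants. Section 7 is the application.

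## 2: Approximation in all norms at once

Our tool is the rank reduction step of Wedderburn (1934) and Guttman (1944). A *pivot* on a matrix $R$ is a pair of vectors $a,b$ whose *value* $\pi=a'Rb$ is positive. It replaces $R$ by $R-Rba'R/\pi$.

The pivot lies *within* $w=(H,G)$ if $aa'\preceq H$ and $bb'\preceq G$. Equivalently, $a=H^{1/2}u$ and $b=G^{1/2}v$ with $u$ and $v$ of length at most one. It then lies within every larger weight. Multiplying $a$ and $b$ by $\sqrt c$ gives the same step, now within $cw$ and with value $c\pi$.

If $u,v$ is a singular pair of $R[w]$ with singular value $\sigma>0$, the corresponding pivot has value σ and changes $R[w]$ into $R[w]-\sigma uv'$. We call this *deleting* σ from $R[w]$.

Suppose that $k$ successive pivots, starting from $X$, all lie within $w$. Then

$$\pi_1\cdots\pi_k\le\Delta_k(X[w]). \tag{2}$$

To see this, note that the pivots perform Gaussian elimination on the $k\times k$ matrix $(a_i'Xb_j)$, so its determinant is $\pi_1\cdots\pi_k$. This matrix equals $U'X[w]V$, where the columns of $U$ and $V$ have length at most one. Write $U=Q_1T_1$ and $V=Q_2T_2$, where the $Q_i$ have orthonormal columns and the $T_i$ are square. Hadamard's inequality gives $|\det T_i|\le1$, and $|\det Q_1'X[w]Q_2|\le\Delta_k(X[w])$.

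We also need a remark on non-increasing non-negative sequences. Let $c\ge1$ and $j\ge1$. Then

$$x_1\cdots x_l\le c^{\,j}y_1\cdots y_l\ \text{ for all }l\quad\Longrightarrow\quad x_j\le cy_1\ \text{ and }\ \phi(x_j,x_{j+1},\dots)\le c\,\phi(y). \tag{3}$$

The geometric mean of $x_j,\dots,x_{j+l-1}$ is at most that of $x_1,\dots,x_{j+l-1}$. By hypothesis this is at most $c$ times that of $y_1,\dots,y_{j+l-1}$, and hence at most $c$ times that of $y_1,\dots,y_l$. Now use (c).

Fix $s\ge1$, and put

$$d=\rho+s,\qquad q=d-1,\qquad \tau=\max_{w\in\mathcal W}\sigma_d(X[w]).$$

Each of $\sigma_{\rho+1},\dots,\sigma_d$ is at least $\sigma_d$, so

$$\tau\|I_s\|\le L_\rho. \tag{4}$$

Let $w_0=(H_0,G_0)$ maximize $\Delta_q(X[w])$ over $\mathcal W$, and suppose first that the maximum Δ is positive. Determinants are a familiar device here: see Pietsch (1980) for Hilbert numbers, and Goreinov and Tyrtyshnikov (2001) for submatrices of maximal volume. Deleting the $q$ largest singular values from $X[w_0]$ leaves $R=X-\hat Y$, where

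$$\hat Y=XG_0^{1/2}\,\{X[w_0]\}_q^{+}\,H_0^{1/2}X. \tag{5}$$

Here $\{\cdot\}_q$ is truncation to rank $q$, and $+$ is the Moore–Penrose inverse. The matrix $\hat Y$ is one of De Leeuw's solutions for $w_0$, and $\|R[w_0]\|_\infty\le\tau$. If $w_0$ is singular, (5) makes a particular choice for the blocks that his theorem leaves free.

Take $w\in\mathcal W$ and $0<\alpha<1$, and put $\tilde w=(1-\alpha)w_0+\alpha w$. After rescaling, the $q$ pivots lie within $\tilde w$, and their values have product $(1-\alpha)^q\Delta$. Continue by deleting the $l$ largest singular values from $R[\tilde w]$. By (2) and the maximality of Δ,

$$(1-\alpha)^q\Delta\cdot\Delta_l(R[\tilde w])\le\Delta_{q+l}(X[\tilde w])\le\Delta\prod_{i=1}^l\sigma_{q+i}(X[\tilde w]). \tag{6}$$

This is trivially true if $R[\tilde w]$ has rank below $l$. Choose $\alpha=j/(q+j)$, so that $(1-\alpha)^{-q}\le e^j$. From (3), (6) and $\alpha w\preceq\tilde w$ we obtain, for every $j\ge1$,

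$$\sigma_j(R[w])\le e\,\frac{q+j}{j}\,\tau,\qquad \phi\big(\sigma_j(R[w]),\sigma_{j+1}(R[w]),\dots\big)\le e\,\frac{q+j}{j}\,L_\rho. \tag{7}$$

If $\Delta=0$, carry out the construction with the largest rank of the matrices $X[w]$ in place of $q$, taking $\hat Y=0$ if that rank is zero. Then (6), with $l=1$, gives $R[w]=0$ on $\mathcal W$, and (7) still holds.

Write $\eta_s=\phi(1,\frac12,\dots,\frac1s)$, so that $1\le\eta_s\le1+\log s$.

**Theorem 1:** The matrix $\hat Y$ has rank at most $\rho+s-1$ and does not depend on the norm. For every orthogonally invariant norm and every $w\in\mathcal W$,

$$\|(X-\hat Y)[w]\|\le 4e\,\eta_s\,\frac{\rho+s}{\|I_s\|}\,L_\rho. \tag{8}$$

If $s=1$, the right-hand side can be replaced by $e(\rho+1)L_\rho$.

Proof: For $s=1$ use the second inequality of (7) with $j=1$. In general use the first inequality for $j<s$ and the second for $j=s$. Since $q+j\le2d$, this gives $\|R[w]\|\le2ed(\eta_s\tau+L_\rho/s)$. Now apply (4) and $\|I_s\|\le s$. □

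For $s=1$ the argument also gives a pointwise statement. At every weight of the form $(\rho w_0+w)/(\rho+1)$, the loss of $\hat Y$ is at most $e$ times the minimum for that same weight.

## 3: Main approximation result

The estimate $\sigma_j(R[w])=O(1/j)$ is not summable, and this is why $\eta_s$ appears in (8). To remove it we revise the approximation repeatedly against its own worst weight. We then bound the direct sum of the residuals that occur along the way.

Call a norm *balanced* if

$$\|Z_1\oplus\cdots\oplus Z_s\|\ge\min_i\|I_s\otimes Z_i\| \tag{9}$$

for all $s$ and all $Z_1,\dots,Z_s$. Schatten norms are clearly balanced. So are the norms $(\sigma_1^p+\cdots+\sigma_h^p)^{1/p}$, which include the Ky Fan norms. Their $p$-th power is the minimum over $\theta\ge0$ of $h\theta+\sum_i(\sigma_i^p-\theta)_+$, and for the direct sum this expression is the average of the expressions for the $I_s\otimes Z_i$.

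We keep the notation of Section 2. If $\tau=0$, then $\hat Y$ has zero loss by (7). So assume $\tau>0$, which implies $\Delta>0$. Put

$$\lambda=3e^2d\,\tau,\qquad K=3e^2d\,L_\rho .$$

By (4), $\lambda\|I_s\|\le K$.

Start with $R_0=X-\hat Y$ and $\omega_0=dw_0$. For $t=1,\dots,2s$ do the following.

1. Choose $w_t\in\mathcal W$ to maximize $\|I_s\otimes R_{t-1}[w]\|$.
2. Put $\omega_t=\omega_{t-1}+w_t$.
3. Delete from $R_{t-1}[\omega_t]$ all singular values larger than λ. Let $k_t$ be their number, and let $R_t$ be the new residual.

Step 3 resembles the thresholding used in online principal component analysis by Karnin and Liberty (2015). It ensures that

$$\|R_t[\omega_t]\|_\infty\le\lambda\qquad(0\le t\le2s), \tag{10}$$

where the case $t=0$ holds because $d\tau\le\lambda$.

We first bound the number $k=\sum k_t$ of deletions, and the final residual $S=R_{2s}$. Write $\omega=\omega_{2s}=(d+2s)\tilde w$. By convexity $\tilde w\in\mathcal W$. All pivots lie within ω. The first $q$, rescaled to $\omega_0$, have values with product $d^q\Delta$, and the next $k$ have values above λ. If we go on to delete $l$ singular values from $S[\omega]$, then (2) gives

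$$d^q\Delta\,\lambda^k\,\Delta_l(S[\omega])\le(d+2s)^{q+k+l}\,\Delta\,\tau^k\prod_{i=1}^l\sigma_{q+i}(X[\tilde w]).$$

Since $d+2s\le3d$ and $(1+2s/d)^q\le e^{2s}$, it follows that

$$e^{2k}\,\Delta_l(S[\omega])\le e^{2s}\prod_{i=1}^l 3d\,\sigma_{q+i}(X[\tilde w])\qquad(l\ge0). \tag{11}$$

Taking $l=0$ shows that $k\le s$. By (3), with $c=e^2$ and $j=s$, the singular values of $S[\omega]$ from the $s$-th onward have gauge at most $K$. By (10) the earlier ones have gauge at most $\lambda\|I_s\|\le K$. With (a) and (b) this gives

$$\Big\|\bigoplus_{t=1}^{2s}S[w_t]\Big\|\le\|S[\omega]\|\le2K. \tag{12}$$

Next we show that later revisions have little effect at earlier weights. The matrix $D_u=R_{u-1}-R_u$ has rank at most $k_u$. By (10) and (a), $\|D_u[\omega_{u-1}]\|_\infty\le2\lambda$. Hence $\|D_u[\omega_{u-1}]\|_1\le2\lambda k_u$. For

$$E=\bigoplus_{t=1}^{2s}(R_t-S)[w_t]$$

we find, again by (a) and (b),

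$$\|E\|_1\le\sum_u\sum_{1\le t<u}\|D_u[w_t]\|_1\le\sum_u\|D_u[\omega_{u-1}]\|_1\le2\lambda s .$$

Also $\|E\|_\infty\le2\lambda$, by (10) and (a). So (c) gives $\|E\|\le2\lambda\|I_s\|\le2K$. Together with (12),

$$\Big\|\bigoplus_{t=1}^{2s}R_t[w_t]\Big\|\le4K. \tag{13}$$

Up to this point the norm was arbitrary.

**Theorem 2:** Let the norm be balanced, and let $s\ge1$. There is a matrix $Y$ of rank less than $\rho+2s$ such that

$$\max_{w\in\mathcal W}\|I_s\otimes(X-Y)[w]\|\le12e^2(\rho+s)\,L_\rho . \tag{14}$$

Moreover $\|(X-Y)[w_0]\|_\infty\le3e^2L_\rho/\|I_s\|$.

Proof: Since $k\le s$, at least $s$ of the $2s$ rounds have $k_t=0$. In these rounds $R_t=R_{t-1}$, so $w_t$ maximizes $\|I_s\otimes R_t[w]\|$. Keep $s$ such blocks in (13), and apply (9). For one of them, $Y=X-R_t$ satisfies (14). Its rank is at most $q+k\le\rho+2s-1$. The last statement follows from (10), $\omega_t\succeq dw_0$, and (4). □

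In the Schatten $p$-norm, (14) says that the worst-case loss of $Y$ is at most $12e^2(\rho+s)s^{-1/p}L_\rho$.

## 4: Trace norm approximation

For the trace norm, duality gives exact constants. In this section we also allow $\rho=0$.

**Theorem 3:** In the trace norm, for every $s\ge1$,

$$M_\rho=L_\rho,\qquad U_{\rho+s-1}\le\frac{\rho+s}{s}\,L_\rho .$$

Proof: For positive definite $P$ and $Q$, put $f(w;P,Q)=\frac12(\operatorname{tr}HP+\operatorname{tr}GQ)$. Hölder's inequality gives, for every weight $w$,

$$\|Z[w]\|_1\le\|P^{-1/2}ZQ^{-1/2}\|_\infty\,f(w;P,Q). \tag{15}$$

This is the usual factorization bound for the trace norm (compare Srebro et al., 2005). Call $(Y,P,Q)$ *admissible* if $\operatorname{rank}Y\le\rho$ and $\|P^{-1/2}(X-Y)Q^{-1/2}\|_\infty\le1$.

Fix $\varepsilon>0$. For each $w\in\mathcal W$ there is an admissible triple with $f(w;P,Q)<L_\rho+\varepsilon$. If $w$ is positive definite, take $Y$ optimal for $w$, put $Z=(X-Y)[w]$, and let

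$$P=H^{-1/2}\big((ZZ')^{1/2}+\delta I\big)H^{-1/2},\qquad Q=G^{-1/2}\big((Z'Z)^{1/2}+\delta I\big)G^{-1/2}$$

with $\delta>0$ small. The singular values of $P^{-1/2}(X-Y)Q^{-1/2}$ are $\sigma_i(Z)/(\sigma_i(Z)+\delta)$, and $f=\|Z\|_1+\delta(n+m)/2$. If $w$ is singular, apply this to a nearby positive definite weight above $w$. This suffices because $f$ is increasing in $w$ and singular values are continuous.

By compactness, finitely many triples $(Y_i,P_i,Q_i)$ serve for all $w\in\mathcal W$. As $f$ is linear in $w$, the minimax theorem for bilinear functions gives probabilities $\beta_i$ such that $\bar P=\sum\beta_iP_i$ and $\bar Q=\sum\beta_iQ_i$ satisfy

$$f(w;\bar P,\bar Q)\le L_\rho+\varepsilon\quad\text{for all }w\in\mathcal W. \tag{16}$$

Choose $Y_i$ with probability $\beta_i$. By (15) and (16), the expected loss is at most $L_\rho+\varepsilon$ for every $w\in\mathcal W$. Hence $M_\rho=L_\rho$.

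Now let $d=\rho+s$. We claim that

$$\theta:=\sigma_d(\bar P^{-1/2}X\bar Q^{-1/2})\le d/s . \tag{17}$$

Suppose $\theta>0$. The singular value decomposition gives matrices $A$ and $B$ with $d$ rows, such that $A\bar PA'=B\bar QB'=I_d$ and $AXB'$ is diagonal with diagonal elements at least θ. By Mirsky's theorem and (15),

$$s\theta\le\|A(X-Y_i)B'\|_1\le\tfrac12(\operatorname{tr}AP_iA'+\operatorname{tr}BQ_iB').$$

The average of the right-hand side under the $\beta_i$ is $d$, which proves (17).

Finally, let $Y$ be the best approximation of rank $d-1$ for the weight $(\bar P^{-1},\bar Q^{-1})$, obtained by truncation. By (15), (16) and (17), its loss on $\mathcal W$ is at most $(d/s)(L_\rho+\varepsilon)$. □

## 5: Randomized approximation

In other norms, a random matrix of rank ρ attains the bounds that Theorems 1 and 2 give for $s=\rho$, up to an absolute constant.

**Theorem 4:** For every orthogonally invariant norm, $M_\rho\le540\,\eta_\rho\,\rho\,L_\rho/\|I_\rho\|$. In the Schatten $p$-norm, $M_\rho\le540\,\rho^{1-1/p}L_\rho$.

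Proof: Consider the continuous functions $w\mapsto\|(X-Y)[w]\|$ with $\operatorname{rank}Y\le\rho$. Their convex hull does not meet the open convex set $\{g\in C(\mathcal W):\max g<M_\rho\}$. Separation gives a probability measure μ on $\mathcal W$ under which each of these functions has mean at least $M_\rho$. Let $\bar w$ be the mean of μ, and let $Y$ be a best approximation of rank at most ρ for $\bar w$. It suffices to bound the mean loss of this $Y$.

Apply Theorem 1, or Theorem 2 in the Schatten case, with $s=\rho$ to the subset $\frac12(\bar w+\mathcal W)$ of $\mathcal W$. We obtain a matrix $\tilde Y$ of rank less than $3\rho$. Put $J=\rho L_\rho/\|I_\rho\|$. Since $w\preceq\bar w+w$, fact (a) gives

$$\max_{w\in\mathcal W}\|(X-\tilde Y)[w]\|\le cJ,$$

with $c=16e\eta_\rho$ in general and $c=48e^2$ in the Schatten case. The weight $w_0$ of the subset satisfies $\bar w\preceq2w_0$. So in both cases $\|(X-\tilde Y)[\bar w]\|_\infty\le6e^2J/\rho$.

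The matrix $D=\tilde Y-Y$ has rank less than $4\rho$. The $4\rho$ largest singular values of $(X-\tilde Y)[\bar w]$ sum to at most $24e^2J$. By (d), those of $(X-Y)[\bar w]$ sum to at most $4J$. Hence $\|D[\bar w]\|_1\le(24e^2+4)J$.

By (a) and (b), $\|D[w]\|_1$ is concave in $w$. Therefore

$$\int\|(X-Y)[w]\|\,d\mu\le cJ+\int\|D[w]\|_1\,d\mu\le(c+24e^2+4)J,$$

which gives both bounds. □

## 6: Lower bounds

Two examples show that the bounds have the right size.

In the first example $X=I_d$, with $d=\rho+s$, and $\mathcal W$ consists of all pairs $(H,H)$ with $H\succeq0$ and $\operatorname{tr}H=1$. A matrix $Y$ of rank less than $d$ annihilates some unit vector $x$, and its loss at $H=xx'$ is 1. Thus $U_{d-1}\ge1$.

On the other hand $X[w]=H$. The ordered eigenvalues of $H$ are a convex combination of the vectors $(1/l,\dots,1/l,0,\dots,0)$. By convexity of φ we get $L_\rho=\max_{j\le s}\|I_j\|/(\rho+j)$, and so

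$$\Gamma(\rho,\rho+s-1)\ge\min_{1\le j\le s}\frac{\rho+j}{\|I_j\|}\ge\frac{\rho+1}{\|I_s\|}. \tag{18}$$

The second example applies to random approximations of any rank $r$, for norms with $\|I_N\|/N\to0$. Let $D$ be diagonal of order $h$, with diagonal elements in $(0,1]$, and let $X=I_N\otimes D$. Fix $c>0$. The weights are the pairs $(H,H)$ with

$$H=\big(T+(c/N)I_N\big)\otimes I_h,$$

where $T$ is any non-negative diagonal matrix of unit trace. Let Λ be the supremum, over all $N$ and $T$, of the distance from $T\otimes D$ to the matrices of rank at most ρ. Then $L_\rho\le\Lambda+ch\|I_N\|/N$.

Take $Y$ of rank at most $r$, and let $\ell$ be its average loss over the $N$ extreme weights. Each of these weights is at least $(c/N)(I,I)$, so $\|Y\|_\infty\le1+N\ell/c$. The loss at the $i$-th is at least $\|D-Y_{ii}\|\ge\|D\|-\|Y_{ii}\|_1$, where $Y_{ii}$ is the $i$-th diagonal block. Averaging gives

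$$\ell\ge\|D\|-\|Y\|_1/N\ge\|D\|-r/N-r\ell/c .$$

Thus $M_r\ge(\|D\|-r/N)/(1+r/c)$. Letting first $N$ and then $c$ tend to infinity, we obtain $\Gamma^*(\rho,r)\ge\|D\|/\Lambda$.

For $D=(1)$, the computation in the first example gives $\Lambda=\sup_j\|I_j\|/(\rho+j)$. This is at most $\|I_\rho\|/\rho$, because $\|I_j\|$ is non-decreasing and, by (c), $\|I_j\|/j$ is non-increasing. So if $\|I_N\|/N\to0$, then for all $r\ge\rho$,

$$\Gamma(\rho,r)\ge\Gamma^*(\rho,r)\ge\rho/\|I_\rho\|. \tag{19}$$

**Theorem 5:** Let $\rho\ge1$ and $s\ge1$.

(i) For every orthogonally invariant norm, $\rho+1\le\Gamma(\rho,\rho)\le e(\rho+1)$.

(ii) For the trace norm, $\Gamma(\rho,\rho+s-1)=(\rho+s)/s$ and $\Gamma^*(\rho,\rho)=1$.

(iii) For the Schatten $p$-norm, $1\le p\le\infty$,

$$\frac{\rho}{\min(s,\rho)^{1/p}}\le\Gamma(\rho,\rho+s-1)\le\frac{400\,\rho}{\min(s,\rho)^{1/p}},\qquad \rho^{1-1/p}\le\Gamma^*(\rho,\rho)\le540\,\rho^{1-1/p}.$$

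(iv) For an orthogonally invariant norm, $\Gamma^*(\rho,\rho)$ is bounded in ρ if and only if there is a $\beta>0$ with $\|Z\|\ge\beta\|Z\|_1$ for matrices of all sizes. The same holds for $\Gamma(\rho,2\rho)$.

Proof: Parts (i) and (ii) follow from Theorems 1 and 3 and from (18).

In (iii), the upper bound for Γ with $s=1$ follows from (i). For $2\le s\le\rho$, use Theorem 2 with $\lfloor s/2\rfloor$, which lies between $s/3$ and $\rho/2$. This gives the constant $54e^2<400$. For $s>\rho$, use the bound for $s=\rho$. The upper bound for $\Gamma^*$ is Theorem 4. The lower bounds follow from (18) and (19) if $p>1$, and from (ii) if $p=1$.

For (iv), let $\beta=\lim\|I_N\|/N$. If $\beta>0$, then $\beta\|Z\|_1\le\|Z\|\le\|Z\|_1$ by (d), and Theorem 3 bounds both quantities by $2/\beta$. If $\beta=0$, the norm dominates no positive multiple of the trace norm, and both quantities are unbounded by (19). □

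The factor η in Theorems 1 and 4 cannot be dropped for general norms. Take the Ky Fan norm $\sigma_1+\cdots+\sigma_\rho$, and put $D=\operatorname{diag}(1,\frac12,\dots,\frac1\rho)$ in the second example. For any $\theta>0$, at most $1/\theta$ diagonal elements of $T\otimes D$ are as large as θ. Hence $\sigma_{\rho+1}(T\otimes D)\le1/(\rho+1)$ and $\Lambda\le1$. So $\Gamma^*(\rho,r)\ge\eta_\rho>\log\rho$ for every $r$, although $\rho/\|I_\rho\|=1$.

## 7: Kronecker approximation

The *Kronecker rank* of $\Phi=\sum_iS_i\otimes T_i$, with square factors of given orders, is the smallest possible number of terms. It is the rank of the rearranged matrix $X=\sum_i\operatorname{vec}(S_i)\operatorname{vec}(T_i)'$. The singular values of $X$, which we denote by $\kappa_j(\Phi)$, govern approximation of Φ in the least squares norm (Van Loan and Pitsianis, 1993). We consider the spectral norm of Φ instead.

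In quantum theory the numbers $\kappa_j(\Phi(F_1\otimes F_2))$ are the Schmidt coefficients obtained when Φ acts on a product state with ancillas. Kim et al. (2025) raise the question of when their decay, for all such states, forces Φ itself to have good approximations of low Kronecker rank. For decay like $j^{-\gamma}$, the threshold is $\gamma=3/2$.

**Theorem 6:** Suppose that

$$\kappa_j\big(\Phi(F_1\otimes F_2)\big)\le j^{-\gamma}\quad\text{for all }j\text{ and all square }F_1,F_2\text{ with }\|F_1\|_2=\|F_2\|_2=1. \tag{20}$$

If $\gamma>3/2$, then for every $r\ge1$ there is a Ψ of Kronecker rank at most $r$ with

$$\|\Phi-\Psi\|_\infty\le C_\gamma\,r^{3/2-\gamma},$$

where $C_\gamma$ depends only on γ. Conversely, for every $\gamma\ge1$ and $r\ge1$ there is a Φ satisfying (20) for which every such Ψ has error at least $2^{1-\gamma}r^{3/2-\gamma}$.

Proof: Let $\mathcal W$ consist of the pairs of quadratic forms $S\mapsto\operatorname{tr}S'SF_1F_1'$ and $T\mapsto\operatorname{tr}T'TF_2F_2'$. This set is compact and convex, and the left-hand side of (20) is $\sigma_j(X[w])$. For a matrix Θ with rearrangement $Z$, put $\nu(\Theta)=\max_w\|Z[w]\|_1$. We first show that

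$$\|\Theta\|_\infty\le\sqrt h\;\nu(\Theta)\quad\text{if Θ has Kronecker rank }h. \tag{21}$$

Apply (16) and (17) to $Z$, with $\rho=0$ and $s=1$. The singular value decomposition of $\bar P^{-1/2}Z\bar Q^{-1/2}$ gives $Z=\sum_{i\le h}x_iy_i'$ with $\sum x_ix_i'\preceq\bar P$ and $\sum y_iy_i'\preceq\bar Q$. Write $x_i=\operatorname{vec}S_i$ and $y_i=\operatorname{vec}T_i$. Maximizing over $F_1$ and $F_2$ in (16) shows that $a=\|\sum S_i'S_i\|_\infty$ and $b=\|\sum T_i'T_i\|_\infty$ satisfy $(a+b)/2\le\nu(\Theta)+\varepsilon$. Since $\Theta=\sum(S_i\otimes I)(I\otimes T_i)$,

$$\|\Theta\|_\infty^2\le\Big\|\sum S_iS_i'\Big\|_\infty b\le hab .$$

This proves (21).

By Theorem 3, with $\rho=s=2^l$, there is a $\Psi_l$ of Kronecker rank less than $2^{l+1}$ such that

$$\nu(\Phi-\Psi_l)\le3\cdot2^{l(1-\gamma)}/(\gamma-1).$$

For large $l$ we take $\Psi_l=\Phi$. By (21), $\|\Psi_{l+1}-\Psi_l\|_\infty$ is at most $2^{l(3/2-\gamma)}$ times a constant depending on γ. Summing from the largest $l$ with $2^{l+1}-1\le r$ gives the upper bound.

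For the converse, let $N=2r$ and $\Phi=N^{1-\gamma}\sum_{i\le N}e_1e_i'\otimes e_1e_i'$, where the $e_i$ are the coordinate vectors of $\mathbb R^N$. The numbers in (20) are the singular values of $N^{1-\gamma}F_1'F_2$. They vanish for $j>N$. For $j\le N$ they are at most $N^{1-\gamma}/j\le j^{-\gamma}$, because $\|F_1'F_2\|_1\le1$.

The first row of Φ, arranged as a square matrix, is $N^{1-\gamma}I_N$. The first row of Ψ, arranged in the same way, has rank at most $r$. So the first row of $\Phi-\Psi$ has length at least $N^{1-\gamma}\sqrt r$. □

The proofs of Theorems 3 and 6 also apply to complex matrices, with the usual conjugations.

Some questions remain open. We know $\Gamma(\rho,\rho)$ exactly for the trace norm, but for a general norm only up to the factor $e$. For a general norm and $s\le\rho$, the bounds (8) and (18) differ by a factor of order $\eta_s$. Finally, our constructions maximize over $\mathcal W$, and we make no claim about their computational cost.
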